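# Credible Decision Markets With Public Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly proper decision market needs its decision maker to sometimes take an action that the market has found inferior. Chen, Kash, Ruberry and Shnayder proved this and asked for a more credible design. We give one in which prices are displayed after every round and the decision maker promises nothing about her action. The market's operator knows her beliefs and utilities, has no control over her choice, and commits to a public rule under which it occasionally forges the remaining prices. She learns about trades only from the display. For any finite number of actions and rounds, her best response is exactly to take the prices at face value. Each expert nevertheless faces a proper market scoring rule, whose myopic incentives are strict for every action that can still turn out uniquely best. The worst-case loss is that of one prediction market. Incentives for an action are as strong as under commitment until its gain–loss ratio becomes small, and then follow the running minimum of that ratio. With two actions, this is essentially the best non-increasing schedule for an action that has trailed throughout. We also show that postponing the forgery can weaken incentives exponentially, and give versions for decision makers who have private information or do not maximize expected utility.

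## 1 Introduction

A decision market asks experts what would happen under each of several actions. Only one action is taken, so only one set of predictions can be checked. Chen, Kash, Ruberry and Shnayder [6] showed that strict incentives are possible exactly when every action is taken with positive probability, whatever the market says. They also observed that a manager cannot be expected to keep such a promise, and left the design of a credible mechanism open.

Suppose a factory manager can keep a supplier who delivers on time half the time, or switch to a new one. An expert knows whether the new supplier's rate is 80% or 20%, and the manager considers the two equally likely. If she hears 20% she will not switch, so that prediction can never be checked.

Now let a program relay the prediction. With probability 5% it displays 80% regardless, and with probability 5% it displays 20% regardless. Each display is correct with probability 95%, so the manager follows it. Yet either prediction now leads to either action with positive probability, and the expert can be scored. This is the familiar idea of hiding exploration among good recommendations [14,15].

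A market is harder, because experts build on one another's predictions and the manager watches them do so. After twenty unfavorable trades, she will believe a favorable closing price only if it is almost never forged. A forgery must therefore begin early. But an expert who sees forged prices is no longer responding to the other experts, so scoring him requires a forgery that begins late. Dividing a small probability of forgery evenly among $n$ rounds leaves only a $1/n$ share for each.

We resolve this conflict with a hidden barrier. The *odds* of an action are its expected winning margin divided by its expected shortfall from the best action. With small probability, the market's operator secretly picks an action and a barrier. It displays every trade until one would take that action's odds through the barrier, and then forges a recovery. With the right distribution of recoveries, no forged price path appears often enough to change the decision maker's response to it.

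Our main result, Theorem 1, is as follows. Let there be $K$ actions, and fix $\eta,\kappa>0$ with $\kappa+K\eta<1$. A decision maker who understands the operator acts exactly as if the prices were genuine. Each prediction about action $a$ is scored with probability

$$\min\{\eta,\ \kappa\times\text{the lowest odds of } a \text{ so far}\},$$

and neither that prediction nor any later one can change this probability. She loses at most $K\eta$ of her utility range, and the worst-case payment is that of a single prediction market. The number of rounds enters none of these bounds. With Bayesian experts who share her prior and trade once each, she simply takes the action with the best closing price.

Theorem 2 shows that, within our class of operators, forgery is necessary and postponing it can be exponentially costly. For two actions it also shows that the displayed formula is optimal up to the factor $\kappa$, among non-increasing schedules capped at $\eta$, as long as $a$ has trailed throughout. Theorem 3 uses a fixed point argument to handle ties and general models of choice, with a weaker guarantee when the decision maker randomizes. Theorem 4 lets her have private information, and gives strict incentives for each action on which the market could still persuade her whatever that information is.

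These results rest on three assumptions. The operator knows the decision maker's model of the market. It follows its published program. She cannot check the display by questioning experts or placing test trades. As in [6], the guarantee for an expert who trades repeatedly is myopic.

Section 2 fixes notation and Section 3 describes the model. Section 4 contains the construction and its limits. Section 5 gives extensions, and Section 6 concludes.

### 1.1 Related work

Hanson proposed decision markets [9] and market scoring rules [10]. Othman and Sandholm [17] showed that the MAX rule, which takes the action with the best prediction, invites manipulation. Randomized decision rules repair this for one expert [5] and for a market [6], provided the decision maker is bound to follow them.

Later work avoids randomized actions by changing what is elicited or what experts know. A single expert can be paid to recommend an action [7,16], though without strict incentives for predictions about the others; see also [3]. Hudson [11] uses zero-sum competition, with main results for experts who all know the true conditional distributions. York, Dahleh and Parkes [21] obtain strictness from uncertainty about simultaneous reports. Wang and Pfeiffer [20] score predictions against a proxy signal. We keep the sequential market, allow experts arbitrary beliefs, and score them against realized outcomes.

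We borrow the principle that information can substitute for commitment. It underlies Bayesian persuasion [13], incentivized exploration [14,15], the false good news of Che and Hörner [4], and Pollrich's mediated audits [18]. For one round and two actions, our bounds reduce to the usual obedience calculation of that literature. Scoring only on a random event is also an existing idea; Armstrong and O'Rorke [1] score an oracle only when its answer is withheld. Our odds are a version of the gain–loss ratio of Bernardo and Ledoit [2]. Our contribution is to obtain obedience at every price path when the reports being scored must be displayed as they arrive.

## 2 Decision Markets: Background and Notation

Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal O$ a finite set of outcomes. Taking action $a$ would produce an outcome $o_a$, which is observed only if $a$ is taken. A *prediction* $P\in\Delta(\mathcal O)^{\mathcal A}$ gives a distribution $P_a$ for each $o_a$. The market opens at $P^0$, and in each round $t=1,\dots,n$ a risk-neutral expert submits a prediction $P^t$.

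A *history* is a sequence $h=(P^1,\dots,P^t)$, with length $|h|=t$. We write $\varnothing$ for the empty history, $hP$ for $h$ followed by $P$, and $h'\preceq h$ when $h'$ is a prefix of $h$. Histories of length $n$ are *complete* and are denoted by $\ell$.

Fix a real-valued *strictly proper scoring rule* $s$. That is, $\sum_o q_os_o(p)$ is uniquely maximized at $p=q$, for every $q\in\Delta(\mathcal O)$. The prediction $P^t$ is *settled on $a$* if $a$ is taken and its author is paid

$$s_{o_a}(P^t_a)-s_{o_a}(P^{t-1}_a).$$

A prediction that is not settled is void and pays nothing. Let

$$B=\sup_{a,o,p}\big(s_o(p)-s_o(P^0_a)\big),$$

the worst-case loss of an ordinary prediction market on one of the actions.

The construction of [6] is our benchmark. The decision maker commits to take each action $a$ with a probability $d_a\ge\eta$, and payments are divided by $d_a$. Up to a common scale factor, the same expected payments result from settling with probability $\eta/d_a$ when $a$ is taken. Thus commitment allows every prediction to be settled on every action with probability $\eta$, at worst-case loss $B$.

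## 3 A Model Without Commitment

**The decision maker.** After every incomplete history $h$, the decision maker has a finitely supported belief $\mu(\cdot\mid h)$ about the next prediction. Multiplying these probabilities gives $\mu(h'\mid h)$ for $h'\succeq h$, and we write $\mu(h)=\mu(h\mid\varnothing)$. Experts need not share these beliefs and may submit predictions she did not expect.

Let $H$ be the complete history that the experts would produce if every prediction were displayed. Given $H=\ell$, her expected utility from action $a$ is $U_a(\ell)\in[0,1]$. The leading case is

$$U_a(\ell)=\sum_o P^n_{a,o}\,u(a,o) \tag{1}$$

for a utility function $u$, but we do not require this. She takes $\ell$ *at face value* if she chooses an action maximizing $U_a(\ell)$. Under (1) this is the MAX rule. If she takes $a^*$, her *regret* is $\mathbb E[\max_aU_a(H)-U_{a^*}(H)]$.

**The operator.** The market is run by a publicly known program with private coins, independent of all information and outcomes. In each round it receives a prediction and either displays it or *forks*. After forking, it displays predictions of its own choosing in that round and all later rounds, and it discards later submissions. We call the displayed history the *tape*, and say it is *genuine* until a fork occurs. The operator may add a closing announcement, although our constructions do not.

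The decision maker sees the tape and any announcement, and then takes whichever action she likes. The operator decides which predictions to settle without looking at the outcome. It may settle only those submitted up to and including the round of the fork. Payments come from a fund that is sunk in advance, so they do not affect her choice. A *market* consists of an operator and a response for the decision maker.

## 4 Credible Incentives

### 4.1 Credibility and Liquidity

We need one condition for the decision maker and one for the experts.

**Definition 1.** *A market is credible if, after every observation of positive probability, the decision maker takes only actions that maximize her posterior expected utility.*

Her posterior accounts for the possibility that the tape is forged.

**Definition 2.** *A market is proper with liquidity $w$ if, for every incomplete $h$, every complete $\ell\succeq h$ and every action $a$,*

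$$\Pr[\text{the prediction following } h \text{ is settled on } a\mid H=\ell]=w_a(h).$$

*It is strictly proper for $a$ at $h$ if $w_a(h)>0$.*

The definition covers every sequence $\ell$, including those with $\mu(\ell)=0$. To see what it gives, consider an expert who sees the tape $h$ in round $t$. He can be paid only if $h$ is genuine, so let $Q$ be his belief about the outcomes given that it is. His expected payment for predicting $P$ is proportional to

$$\sum_a w_a(h)\sum_oQ_{a,o}\big(s_o(P_a)-s_o(P^{t-1}_a)\big). \tag{2}$$

This holds whatever later experts do, even if their predictions are correlated with the outcomes. Predicting $Q$ maximizes (2), and every maximizer has $P_a=Q_a$ whenever $w_a(h)>0$. The committed benchmark has liquidity $\eta$ everywhere.

### 4.2 A Construction for Credible Proper Markets

Define the winning margin and the shortfall of action $a$ by

$$g_a(\ell)=\Big(U_a(\ell)-\max_{b\ne a}U_b(\ell)\Big)^+,\qquad r_a(\ell)=\max_bU_b(\ell)-U_a(\ell).$$

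Their conditional expectations, and the *odds* of $a$, are

$$G_a(h)=\sum_\ell\mu(\ell\mid h)g_a(\ell),\qquad R_a(h)=\sum_\ell\mu(\ell\mid h)r_a(\ell),\qquad \rho_a(h)=\frac{G_a(h)}{R_a(h)}.$$

We set $\rho_a=0$ when $G_a=0$, and $\rho_a=\infty$ when $G_a>0=R_a$. The odds are positive exactly when $a$ can still turn out uniquely best.

Fix $\kappa\in(0,1)$. A schedule of numbers $L_a(h)\ge0$ is *admissible* if, for all $a$, $h$ and $P$,

$$L_a(hP)\le L_a(h),\qquad L_a(h)\le\kappa\rho_a(h),\qquad \sum_aL_a(\varnothing)<1-\kappa.$$

When $\eta>0$ and $\kappa+K\eta<1$, the largest admissible schedule bounded by $\eta$ is

$$L_a(h)=\min\Big\{\eta,\ \kappa\min_{h'\preceq h}\rho_a(h')\Big\}. \tag{3}$$

For any admissible schedule, put

$$f_a(h)=\kappa G_a(h)-L_a(h)R_a(h),\qquad Z_a(h)=\sum_P\mu(P\mid h)f_a(hP).$$

Admissibility gives $0\le f_a\le\kappa G_a$. The *forging distribution* for $a$ is

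$$\varphi_a(P\mid h)=\mu(P\mid h)\,f_a(hP)/Z_a(h). \tag{4}$$

If $Z_a(h)=0<G_a(h)$, use $\mu(P\mid h)G_a(hP)/G_a(h)$ instead. If $G_a(h)=0$, use $\mu(P\mid h)$.

The *barrier market* for $L$ runs as follows.

1. Before trading, secretly choose an *audit* of action $a$ with probability $L_a(\varnothing)$, and no audit with the remaining probability. In an audit, draw a barrier $y$ uniformly from $[0,L_a(\varnothing))$.
2. Without an audit, display every prediction and settle none.
3. In an audit of $a$, fork at the first submission $P$ for which the tape $h$ so far satisfies $L_a(hP)\le y$. From that round on, extend the tape using $\varphi_a$.
4. If the audited action is taken, settle every prediction up to and including the one that caused the fork. If there was no fork, settle all of them.

All forged predictions lie in the support of $\mu$. A displayed prediction that the decision maker thought impossible therefore proves that the tape was genuine up to that point. In that case we let her update from $\mu(\cdot\mid h_0)$, where $h_0$ is the prefix ending at the last such prediction. Her posterior is then defined at every tape.

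**Theorem 1.** *For any beliefs $\mu$, utilities $U$ and admissible schedule $L$, the barrier market has the following properties.*

1. *At every complete tape $\ell$, the decision maker's best actions are exactly the maximizers of $U_a(\ell)$. In particular, taking the tape at face value is credible.*
2. *With this response, the market is proper with liquidity $L$.*
3. *The total payment to experts never exceeds $B$.*
4. *The probability of a fork is at most $\sum_aL_a(\varnothing)$, and the regret is exactly $\sum_aL_a(\varnothing)R_a(\varnothing)$.*

*Under schedule (3), both quantities in part 4 are at most $K\eta$. At each incomplete history of positive probability, the market is then strictly proper for every action that can still turn out uniquely best.*

The proof uses two lemmas. The first says that an audit always ends with the audited action in the lead.

**Lemma 1.** *In an audit of $a$, whatever the experts submit, the complete tape $\ell$ has $g_a(\ell)>0$.*

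*Proof.* If there is no fork, then $L_a(\ell)>y\ge0$. Hence $\rho_a(\ell)>0$ and $g_a(\ell)=G_a(\ell)>0$.

If the operator forks after the tape $h$, then $L_a(h)>y$, so $G_a(h)>0$. Whenever $G_a(h)>0$, every prediction drawn from $\varphi_a(\cdot\mid h)$ has $G_a(hP)>0$, because $f_a\le\kappa G_a$. So $G_a$ stays positive until the tape is complete. □

The second lemma bounds the harm concealed behind each tape. Fix a history $h_0$ and draw $H$ from $\mu(\cdot\mid h_0)$. For $h\succeq h_0$, let $F_a(h)$ be the event that $a$ is audited, the fork occurs in one of the rounds $|h_0|+1,\dots,|h|$, and the tape begins with $h$. Define

$$N_a(h)=\mathbb E\big[r_a(H)\mathbf 1_{F_a(h)}\big].$$

**Lemma 2.** *For every $h\succeq h_0$, we have $N_a(h)\le\mu(h\mid h_0)f_a(h)$.*

*Proof.* We drop the subscript $a$ and use induction on $|h|$. Initially $N(h_0)=0\le f(h_0)$.

Suppose $H$ begins with $hP'$. Since $L$ is non-increasing, an audit of $a$ forks at $P'$ exactly when $L(hP')\le y<L(h)$. Such an audit is drawn with probability $L(h)-L(hP')$. Forks immediately after $h$ therefore contribute an expected shortfall of $\mu(h\mid h_0)x(h)$, where

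$$x(h)=\sum_{P'}\mu(P'\mid h)\big(L(h)-L(hP')\big)R(hP').$$

Old and new forgeries are both extended by a fresh draw from $\varphi(\cdot\mid h)$, so

$$N(hP)=\big(N(h)+\mu(h\mid h_0)x(h)\big)\varphi(P\mid h). \tag{5}$$

Both $G$ and $R$ are martingales under $\mu$. Consequently

$$Z(h)=\kappa G(h)-\sum_{P'}\mu(P'\mid h)L(hP')R(hP')=f(h)+x(h). \tag{6}$$

By (5), (6) and the induction hypothesis,

$$N(hP)\le\mu(h\mid h_0)\,Z(h)\,\varphi(P\mid h).$$

If $Z(h)>0$, the right side equals $\mu(hP\mid h_0)f(hP)$ by (4). If $Z(h)=0$, the right side is zero. The claim for $hP$ follows in both cases. □

*Proof of Theorem 1.* For part 1, fix a complete tape $\ell$. Let $h_0$ be its prefix ending at the last unexpected prediction, or $\varnothing$ if there is none, so that $\mu(\ell\mid h_0)>0$. Let $\sigma$ be the probability of no fork given $H=\ell$. Then

$$\sigma\ge1-\sum_aL_a(\varnothing)>\kappa.$$

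If several actions maximize $U_a(\ell)$, then every $g_a(\ell)$ is zero. By Lemma 1 no forgery produces $\ell$, so her posterior utilities are exactly $U_a(\ell)$.

Otherwise let $a$ be the unique maximizer. By Lemma 1, only an audit of $a$ can forge $\ell$. For $b\ne a$, her posterior advantage of $a$ over $b$ is a positive multiple of

$$
\begin{aligned}
&\sigma\mu(\ell\mid h_0)\big(U_a(\ell)-U_b(\ell)\big)+\mathbb E\big[(U_a(H)-U_b(H))\mathbf 1_{F_a(\ell)}\big]\\
&\qquad\ge\sigma\mu(\ell\mid h_0)g_a(\ell)-N_a(\ell)\\
&\qquad\ge(\sigma-\kappa)\mu(\ell\mid h_0)g_a(\ell)>0.
\end{aligned}\tag{7}
$$

The second inequality uses Lemma 2 and $f_a(\ell)\le\kappa g_a(\ell)$. This proves part 1.

By Lemma 1 and part 1, the audited action is always taken. The prediction following $h$ is thus settled on $a$ exactly when $a$ is audited and $y<L_a(h)$. This has probability $L_a(h)$ for every continuation, which proves part 2.

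The settled predictions, if any, are those of rounds $1,\dots,\tau$ for some $\tau$, all on one action $a$. Their payments sum to $s_{o_a}(P^\tau_a)-s_{o_a}(P^0_a)\le B$, which proves part 3.

Forks occur only in audits. Without an audit she takes an action that is best at $H$. In an audit of $a$, which is drawn independently of $H$, she takes $a$. This proves part 4.

Finally, if $\mu(h)>0$ and $G_a(h)>0$, then $G_a$ is positive at every prefix of $h$, so (3) is positive. □

If every action can still win after every incomplete history, the market is strictly proper for all actions in all rounds. This is consistent with the impossibility results of [6,17]. The action is a deterministic function of the tape, but has full support as a function of the submissions.

The decision maker's beliefs can also be correct in equilibrium.

**Corollary 1.** *Suppose $n$ experts share a prior with the decision maker, observe finitely valued signals, and predict once each in a fixed order. Her utility is $u(a,o_a)\in[0,1]$. Let $\mu$ be the distribution of truthful predictions, extended arbitrarily to unexpected histories, and use (1) and (3). It is a Bayes–Nash equilibrium for her to use MAX and for each expert to report his posterior given his signal and a genuine tape.*

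*Proof.* The last prediction is a posterior given information that determines the whole history. The tower property therefore shows that (1) is her conditional expected utility. Theorem 1 gives her optimality, and (2) gives the experts'. □

The operator is easy to compute. One backward pass gives $G_a$ and $R_a$, and the running minimum in (3) is updated during trading. If $\mu$ and $U$ are given by an explicit finite-state Markov model whose state is read from the tape, this takes time polynomial in $n$ and the size of the model.

### 4.3 Credible Markets Must Forge Early

We now bound what any operator of Section 3 can achieve, even with a closing announcement. For a history with $\mu(h)>0$, let

$$e_a(h)=\min_{\ell:\ \mu(\ell\mid h)>0}\Pr[\text{no fork in the first } |h| \text{ rounds, and } a \text{ is taken}\mid H=\ell].$$

A proper market has $w_a(h)\le e_a(h)$. Since $e_a$ concerns only the action taken, a bound on it holds however experts are paid.

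Fix actions $a\ne b$ and write $D(h)=\mathbb E[U_a(H)-U_b(H)\mid h]$. We say that *$a$ trails $b$ up to $h$* if $D(h'P)\le0$ whenever $h'$ is a proper prefix of $h$ and $\mu(P\mid h')>0$. In words, no prediction she considered possible along the way would have put $a$ ahead of $b$.

**Theorem 2.** *Consider a credible market and a history with $\mu(h)>0$. Suppose either that the operator never forks in the first $|h|$ rounds, or that $a$ trails $b$ up to $h$. Then*

$$e_a(h)\ \mathbb E[D(H)^-\mid h]\ \le\ \mathbb E[D(H)^+\mid h].$$

*Proof.* Let $E$ be the event that the tape begins with $h$ and $a$ is taken. The decision maker could take $b$ on this event instead, so credibility gives $\mathbb E[D(H)\mathbf 1_E]\ge0$.

First consider the part of $E$ with a fork in the first $|h|$ rounds. Under the first hypothesis it is empty. Under the second, the fork occurs at some submission $P$ following a proper prefix $h'$ of $h$. The operator uses no later submission, so the probability of this fork together with $E$ depends on $H$ only through $h'P$. Call that probability $q(h'P)$. This part contributes

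$$\sum_{h',P}\mu(h'P)\,q(h'P)\,D(h'P)\le0.$$

On the rest of $E$, the history $H$ begins with $h$. Given any $H=\ell$ with $\mu(\ell\mid h)>0$, this part has probability between $e_a(h)$ and $1$. It therefore contributes at most

$$\mu(h)\Big(\mathbb E[D(H)^+\mid h]-e_a(h)\,\mathbb E[D(H)^-\mid h]\Big),$$

and this quantity must be nonnegative. □

Non-increasing liquidity is a natural requirement. Without it, an expert could profit by spoiling a price while the market is thin and repairing it when the market is deep.

**Corollary 2.** *Let there be two actions. Suppose $h$ is incomplete, $\mu(h)>0$, $R_a(h)>0$, and $a$ trails the other action up to $h$. Every credible proper market whose liquidity for $a$ is non-increasing and at most $\eta$ satisfies*

$$w_a(h)\le\min\Big\{\eta,\ \min_{h'\preceq h}\rho_a(h')\Big\}.$$

*Proof.* With two actions, $D^+=g_a$ and $D^-=r_a$ on complete histories. Every prefix $h'$ of $h$ inherits the hypotheses, so $w_a(h)\le w_a(h')\le e_a(h')\le\rho_a(h')$. □

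On these histories schedule (3) is optimal up to the factor $\kappa$, which can be taken arbitrarily close to $1-2\eta$.

**Corollary 3.** *In a credible proper market that never forks, $w_a(\varnothing)=0$ for every action with $R_a(\varnothing)>0$. Moreover, for every $n$ there is a two-action instance on which the barrier market opens with liquidity $\min\{\eta,\kappa\}$ for both actions, while any credible proper market that never forks in the first $k<n$ rounds opens with liquidity at most $2^{-k}$ for each.*

*Proof.* If the operator never forks in the first $|h|$ rounds, then $w_a(\varnothing)\le e_a(h)$. For the first claim, apply Theorem 2 at a complete history of positive probability where some $b$ is strictly better than $a$.

For the second, let a state be good or bad with equal probability. A risky action succeeds exactly in the good state, a safe action succeeds with probability $1/2$, and utility is the indicator of success. Each of the first $n-1$ experts sees a conditionally independent signal that is correct with probability $2/3$. The last expert sees the state.

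Both actions open with odds $1$. After $k$ signals against an action, its odds are $2^{-k}$. Apply Theorem 2 at that history. □

### 4.4 Good Incentives for General Decision Makers

Theorem 1 gives little liquidity to an action whose winning margin is small, as happens when two actions are near duplicates. It also assumes expected utility maximization. Both restrictions can be removed if the decision maker is allowed to doubt the tape.

Let $\mathcal L$ be the finite set of complete histories with $\mu(\ell)>0$. A *behavior* $\beta$ assigns to each posterior about $H$ a nonempty convex subset of $\Delta(\mathcal A)$, and has a closed graph. It lists the action distributions she is willing to use. Examples include expected utility maximization, logit choice, and any other continuous function of the posterior. We assume her randomization is independent of everything else, given the tape.

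**Theorem 3.** *For every $\mu$, every behavior $\beta$ and every $\eta\in(0,1/K)$, there are an operator and a response $\delta:\mathcal L\to\Delta(\mathcal A)$ with the following properties.*

1. *At every tape $\ell\in\mathcal L$, her behavior permits $\delta(\ell)$ at her posterior.*
2. *The market is proper with liquidity $w_a(h)=\frac\eta2\,m_a(h)^2$, where*
$$m_a(h)=\max\{\delta_a(\ell):\ell\in\mathcal L,\ \ell\succeq h\},$$
*and an empty maximum is zero.*
3. *The total payment is at most $B$, and the probability of a fork is at most $K\eta$.*

*If she maximizes expected utility, the market is credible and has regret at most $K\eta$.*

The proof is in Appendix A. This market is strictly proper for every action that some expected continuation could still lead her to take. If some such continuation leads her to take the action for certain, its liquidity is half the committed benchmark, whatever the margins and the number of rounds. Unlike Theorem 1, the result is not explicit, and it may rely on her randomizing in a particular way when indifferent.

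## 5 Extensions

We compare the barrier market with a committed one, and then adapt it in three ways.

### 5.1 The Cost of Credibility

Any proper market, credible or not, takes action $a$ with probability at least $w_a(\varnothing)$ at every value of $H$. Its regret is therefore at least $\sum_aw_a(\varnothing)R_a(\varnothing)$. The barrier market attains this bound, so commitment cannot reduce regret at the same opening liquidity.

The cost of credibility is that schedule (3) sometimes falls below $\eta$. Such a fall affects only a small amount of expected winning margin. At the first history $h$ where it occurs, $G_a(h)\le(\eta/\kappa)R_a(h)$. Summing over these disjoint histories and over actions gives

$$\sum_a\mathbb E\big[g_a(H)\mathbf 1\{L_a(H)<\eta\}\big]\le\frac\eta\kappa\sum_aR_a(\varnothing).$$

Up to the factor $1/\kappa$, the right side is the regret that the committed benchmark must incur anyway.

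### 5.2 Privately Informed Decision Makers

A decision maker often knows something the experts do not. Her choice of $a$ is then evidence about $o_a$. An ordinary conditional market predicts the outcome given that she chooses $a$, which may differ from the effect of taking $a$. The barrier market can remove this selection bias while leaving her free to use what she knows.

Let her observe a signal $z$ from a finite set, independent of the operator's coins. Given $H=\ell$, the signal has probability $\lambda(z\mid\ell)$, and her expected utilities are $U_a(\ell,z)\in[0,1]$. The operator knows these functions but not $z$. Fix any constants $c_z>0$, put $W^z_a(\ell)=c_z\lambda(z\mid\ell)U_a(\ell,z)$, and redefine

$$g_a(\ell)=\min_z\Big(W^z_a(\ell)-\max_{b\ne a}W^z_b(\ell)\Big)^+,\qquad r_a(\ell)=\max_z\Big(\max_bW^z_b(\ell)-W^z_a(\ell)\Big).$$

The odds of $a$ are now positive when some expected continuation is compatible with every signal and makes $a$ uniquely best for all of them.

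**Theorem 4.** *Run the barrier market with these odds and schedule (3). After any tape $\ell$ and signal $z$ with $\lambda(z\mid\ell)>0$, the decision maker's best actions are exactly the maximizers of $U_a(\ell,z)$. With this response, the prediction following $h$ is settled on $a$ with probability $L_a(h)$, even conditional on $z$, the outcomes and all submissions. The total payment is at most $B$, and she loses at most $K\eta$ relative to observing $H$ and $z$ directly.*

The proof is in Appendix B. Since settlement carries no information about $z$ or the outcomes, (2) elicits beliefs about $o_a$ that are not conditioned on her choosing $a$.

### 5.3 Displaying Every Submitted Prediction

In the barrier market, an expert may notice that his prediction was replaced. This can be avoided when the odds move gradually and the operator chooses whom to invite in each round.

**Corollary 4.** *Suppose the market accepts after $h$ only predictions in a set $C(h)$ that contains the support of $\mu(\cdot\mid h)$. Suppose also that, for some $\gamma\in(0,1]$,*

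$$\rho_a(hP)\ge\gamma\rho_a(h)\qquad\text{for all } a,\ P\in C(h) \text{ and } |h|<n-1.$$

*If $\kappa+K\eta<1$, there is a credible proper market that displays every prediction it receives and forges only rounds in which it invites no expert. Its liquidity is $\min\{\eta,\gamma\kappa\min_{h'\preceq h}\rho_a(h')\}$ in the first $n-1$ rounds, and zero in the last.*

*Proof.* Let $M_a(h)$ be the stated minimum. Set $L_a(\varnothing)=M_a(\varnothing)$, set $L_a(hP)=M_a(h)$ when $hP$ is incomplete, and set $L_a=0$ on complete histories. This schedule is admissible on the accepted histories, so Theorem 1 applies.

Since $L_a(hP)$ does not depend on $P$, the operator knows before each round whether it will fork. If it will, it invites no further experts. This leaves the joint distribution of $H$ and the tape unchanged, so the market remains credible. The prediction following $h$ is received and settled on $a$ exactly when $a$ is audited and $y<L_a(hP)$. □

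### 5.4 Contracts With Fixed Payouts

Chen et al. [6] also asked for a more natural contract structure. The securities of Wang and Pfeiffer [19] pay $1/d_a$. Our markets never rescale a payment, so they can use an ordinary cost function market maker [8] for each action, with contracts that pay one unit.

When a trade is settled on $a$, its contracts on $a$ pay as usual, and all other purchases are refunded. A trader's expected profit is proportional to the sum of his profits in the ordinary markets, weighted by $w_a(h)$. At most one action is settled, so he needs collateral only for his largest single-action loss.

## 6 Conclusion

A decision market needs uncertainty about which action will follow a prediction, but the decision maker does not have to supply it. An operator that knows her beliefs and utilities, and controls what she sees, can supply it by occasionally forging a recovery in prices. She then follows the market by choice, and experts have strict myopic incentives for every action that can still win.

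Three questions remain. First, our optimality result concerns two actions and histories on which one has trailed throughout, and we do not know the best schedule in general. Second, an expert who trades repeatedly can affect his own future liquidity, so equilibrium with such experts needs a separate analysis. Third, a decision maker who can trade anonymously or buy verifiable information from experts may detect a forgery. It would be valuable to know how much liquidity survives when she can do so at a cost.

## References

1. S. Armstrong and X. O'Rorke. Good and safe uses of AI oracles. arXiv:1711.05541, 2017.
2. A. E. Bernardo and O. Ledoit. Gain, loss, and asset pricing. *Journal of Political Economy*, 108(1), 2000.
3. P. Boeken, O. Zoeter, and J. M. Mooij. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. arXiv:2510.21335, 2025.
4. Y.-K. Che and J. Hörner. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics*, 133(2), 2018.
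5. Y. Chen and I. A. Kash. Information elicitation for decision making. In *AAMAS*, 2011.
6. Y. Chen, I. Kash, M. Ruberry, and V. Shnayder. Decision markets with good incentives. In *WINE*, pages 72–83, 2011.
7. Y. Chen, I. A. Kash, M. Ruberry, and V. Shnayder. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2(2), 2014.
8. Y. Chen and D. M. Pennock. A utility framework for bounded-loss market makers. In *UAI*, pages 49–56, 2007.
9. R. Hanson. Decision markets. *IEEE Intelligent Systems*, 14(3):16–19, 1999.
10. R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119, 2003.
11. R. Hudson. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732, 2024.
12. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3), 1941.
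13. E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.
14. I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5), 2014.
15. Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 68(4), 2020.
16. C. Oesterheld and V. Conitzer. Decision scoring rules. In *WINE*, 2020.
17. A. Othman and T. Sandholm. Decision rules and decision markets. In *AAMAS*, pages 625–632, 2010.
18. M. Pollrich. Mediated audits. *RAND Journal of Economics*, 48(1), 2017.
19. W. Wang and T. Pfeiffer. Securities based decision markets. arXiv:2103.10011, 2021.
20. W. Wang and T. Pfeiffer. Proxy forecasting to avoid stochastic decision rules in decision markets. arXiv:2303.10857, 2023.
21. M. York, M. Dahleh, and D. Parkes. Eliciting social knowledge for creditworthiness assessment. arXiv:2108.09289, 2021.

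## A Proof of Theorem 3

We use Kakutani's theorem [12]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

For a history $h$, let $\mathcal L(h)$ be the set of its completions in $\mathcal L$. Consider pairs $(\delta,\psi)$, where $\delta:\mathcal L\to\Delta(\mathcal A)$, and $\psi_{a,h}\in\Delta(\mathcal L(h))$ for each action $a$ and each incomplete $h$ with $\mu(h)>0$. These pairs form a finite product of simplices. Define $m_a$ from $\delta$ as in the theorem. It is continuous in $\delta$ and non-increasing along histories.

**The operator for $(\delta,\psi)$.** Audit $a$ with probability $\eta\,m_a(\varnothing)$, and draw $y$ uniformly from $[0,m_a(\varnothing))$. In an audit, fork at the first submission $P$ with $m_a(hP)\le y$, and display a completion of $h$ drawn from $\psi_{a,h}$. At that moment $m_a(h)>y\ge0$, so $\mu(h)>0$ and $\psi_{a,h}$ is defined. Without an audit, display everything and settle nothing.

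Write $\ell_t$ for the prefix of $\ell$ of length $t$. For $\ell,\ell'\in\mathcal L$, the probability that $H=\ell$ and the tape is $\ell'$ equals

$$
\begin{aligned}
J(\ell,\ell')={}&\mu(\ell)\,\mathbf 1\{\ell'=\ell\}\Big(1-\eta\sum_a\big(m_a(\varnothing)-m_a(\ell)\big)\Big)\\
&+\mu(\ell)\,\eta\sum_a\sum_{t=1}^n\big(m_a(\ell_{t-1})-m_a(\ell_t)\big)\,\psi_{a,\ell_{t-1}}(\ell').
\end{aligned}
$$

This is continuous in $(\delta,\psi)$, and $J(\ell',\ell')\ge(1-K\eta)\mu(\ell')>0$. Hence her posterior $\pi_{\ell'}$, which is proportional to $J(\cdot,\ell')$, is continuous in $(\delta,\psi)$.

**The fixed point.** Map $(\delta,\psi)$ to the set of pairs $(\delta',\psi')$ such that

- $\delta'(\ell')\in\beta(\pi_{\ell'})$ for every $\ell'\in\mathcal L$, and
- every $\psi'_{a,h}$ maximizes $\sum_\ell\psi'_{a,h}(\ell)\delta_a(\ell)$ over $\Delta(\mathcal L(h))$.

This correspondence has nonempty convex values and a closed graph. Let $(\delta,\psi)$ be a fixed point. The first condition gives part 1 of the theorem.

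**Settlement.** In an audit of $a$ with barrier $y$, the complete tape $\ell'$ lies in $\mathcal L$ and has $\delta_a(\ell')>y$, whatever the experts submit. Without a fork, this holds because $m_a(\ell')>y$. After a fork following $h$, the second condition gives $\delta_a(\ell')=m_a(h)>y$.

If $a$ is taken, then with probability $y/\delta_a(\ell')$ settle all predictions up to and including the fork, or all predictions if there was no fork. Given the audit and the tape, settlement has probability exactly $y$. The prediction following $h$ is included exactly when $y<m_a(h)$. For every continuation, it is therefore settled on $a$ with probability

$$\eta\int_0^{m_a(h)}y\,dy=\frac\eta2\,m_a(h)^2.$$

This proves part 2. Tapes outside $\mathcal L$ occur only without an audit, so her response to them affects no payment.

Payments telescope as in Theorem 1, and audits have total probability at most $K\eta$. This proves part 3.

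Finally, let $\beta$ be expected utility maximization. Part 1 is then credibility. Taking the tape at face value would lose nothing without a fork and at most $1$ with a fork, so it would have regret at most $K\eta$. Her best response does at least as well. □

## B Proof of Theorem 4

The proofs of Lemmas 1 and 2 use only that $g_a$ and $r_a$ are nonnegative, that $G_a$ and $R_a$ are their conditional expectations under $\mu$, and that $L$ is admissible. Both lemmas therefore hold with the new definitions. As before, at most one action has $g_a(\ell)>0$.

Fix a tape $\ell$ and a signal $z$ with $\lambda(z\mid\ell)>0$. Define $h_0$ and $\sigma>\kappa$ as in the proof of Theorem 1. If every $g_a(\ell)$ is zero, the tape cannot be forged, and her posterior utilities are $U_a(\ell,z)$.

Suppose instead that $g_a(\ell)>0$. Then $\lambda(z\mid\ell)>0$ for every $z$, and $a$ is the unique maximizer of $U_b(\ell,z)$ over $b$ for every $z$. Given $H$, the tape and the signal are independent. For $b\ne a$, her posterior advantage of $a$ over $b$ is thus a positive multiple of

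$$\sigma\mu(\ell\mid h_0)\big(W^z_a(\ell)-W^z_b(\ell)\big)+\mathbb E\big[(W^z_a(H)-W^z_b(H))\mathbf 1_{F_a(\ell)}\big].$$

By definition, $W^z_a(\ell)-W^z_b(\ell)\ge g_a(\ell)$ and $W^z_a(H)-W^z_b(H)\ge-r_a(H)$. As in (7), the advantage is at least $(\sigma-\kappa)\mu(\ell\mid h_0)g_a(\ell)>0$. This proves the claim about her best actions.

By Lemma 1, an audit of $a$ now leads her to take $a$ whatever her signal. The prediction following $h$ is therefore settled on $a$ exactly when $a$ is audited and $y<L_a(h)$. Given $h$, this event depends only on the operator's coins and has probability $L_a(h)$.

Payments telescope as before. Without an audit she sees $H$ and acts optimally given $H$ and $z$. Her loss is thus at most the probability of an audit, which is at most $K\eta$. □
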